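\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Vs}{V_{\mathrm{SUTVA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Cliques and the coverage of standard confidence intervals\\
for randomized experiments under interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under interference, the average direct effect in a Bernoulli experiment depends on the assignment that was drawn. We ask when methods built for no-interference are accurate for this realized effect. The answer is governed by the size $\omega$ of the largest group of units that all affect one another. For arbitrary outcomes on an arbitrary network, the mean squared error of the Horvitz-Thompson estimator is at most $\omega$ times its no-interference variance, whatever the degrees. The constant is sharp on every network. For bounded outcomes, no design or estimator improves the worst-case risk by more than a constant factor, and consistent estimation is possible exactly when $\omega=o(n)$. On triangle-free networks the error has exponential tails at the scale $n^{-1/2}$. For noise-stable outcomes on networks with bounded cliques and $o(n^2)$ edges, hubs included, we prove a conditional central limit theorem and find the exact worst-case coverage of Neyman's interval. For fair coins we characterize the networks on which that interval needs no adjustment.
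\end{abstract}

\section{Introduction}

Most randomized experiments are analyzed with a difference in means and Neyman's variance estimator. Both are justified by the stable unit treatment value assumption (SUTVA), under which no unit responds to the treatment of another. When units interact, the effect of a unit's own treatment depends on how the others were assigned. Averaging these direct effects at the assignment actually drawn gives the \emph{realized effect} $T$. Averaging again over the design gives the expected effect $\tau=\E T$. Both were defined by \citet{sah}, who call the first assignment-conditional.

Existing theory concentrates on fixed targets such as $\tau$, and takes one of two routes. The first limits degrees. \citet{sah} prove consistency when the graph joining units with a common source of interference has average degree $o(n)$. They inflate the usual variance estimator by the average degree, maximal degree or spectral radius of that graph. \citet{chin} and \citet{leung} study normal limits under conditions on neighborhood sizes. For contrasts between two fixed exposures, the minimax lower bounds of \citet{khs} show that a price in the degree must be paid. The second route admits dense networks and restricts the response. \citet{liwager} and \citet{parkwager} take each outcome to be a smooth function of the fraction of treated neighbors, and \citet{savje} requires pairwise interference to be weak.

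Our starting point is a suggestion of \citet{chin}. He conditions on the realized table of potential outcomes and splits the variance of the difference in means into the SUTVA variance and the variance of $T$. He concludes that standard intervals have correct coverage given the table. This would mean that they cover $T$, so that a practitioner who ignores interference would still make a true statement about the experiment that was run. However, the table carries information about the assignment, and the decomposition fails in general. Take fair coins, match the units in pairs, and let each outcome be $1$ or $-1$ according to the partner's treatment. Then $T=0$, and the variance formula in Theorem~2 of that paper gives $4$, whereas the limiting variance is $8$. We therefore ask: on which networks do standard intervals cover $T$, and by how much can they fail on the others?

We find that the price of interference is the \emph{clique number} $\omega$ of the network of mutual interference. Theorem~\ref{thm:var} shows that the mean squared error about $T$ exceeds the SUTVA variance by a factor of at most $\omega$, with no assumption on degrees or on the response. The factor is $2$ for a complete bipartite market and $O(\log n)$ for a random graph containing half of all possible edges. In both cases the degree-based bounds do not even give consistency. Theorem~\ref{thm:minimax} determines the minimax risk on each network, over all designs and estimators, within an absolute constant. Theorem~\ref{thm:tail} gives exponential tails when each neighborhood has small chromatic number. Theorems~\ref{thm:clt} and~\ref{thm:cover} concern Gaussian critical values and need a stability condition on the outcomes. They show, for example, that on a triangle-free network with $o(n^2)$ edges it suffices to multiply the usual standard error by $\sqrt2$. They also give a necessary and sufficient condition for the unadjusted interval to be valid. To our knowledge these results are new.

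Several of the ingredients are borrowed. The estimation error is a discrete Skorokhod integral, whose variance is known to contain a sum over reciprocal pairs \citep{privault}; such terms also appear in \citet{sah}. Bounding the pairs one by one costs a factor of the degree. We group the terms by Fourier coefficient, and each group turns out to be a clique. The error is also the score in a hat guessing game \citep{butler}, and our parity examples are linear strategies for that game, built from the representations of \citet{peeters} and \citet{gh}. The minimax bound uses the sign rounding of \citet{gw}. The tail bound uses concentration of the kind studied by \citet{glss}, and the limit theorem uses the fourth moment theorem and the invariance principle.

Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:var}--\ref{sec:clt} treat the variance, the tails and the limit law, and Section~\ref{sec:cover} treats confidence intervals. Section~\ref{sec:ex} gives examples and Section~\ref{sec:disc} lists what remains open. The theorems are proved in the appendix.

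\section{Setup}\label{sec:setup}

There are $n$ units with treatments $W\in\{0,1\}^n$ and fixed potential outcomes $Y_i(w)$. We observe $W$ and $Y_i=Y_i(W)$. As in \citet{chin}, let $Y_i^{(0)}=Y_i(0,W_{-i})$ and $Y_i^{(1)}=Y_i(1,W_{-i})$. The realized effect is
\[T=\frac1n\sum_{i=1}^n\big(Y_i^{(1)}-Y_i^{(0)}\big).\]
A \emph{network} $G$ assigns to each unit $i$ a set $\cN_i\subset[n]$ containing $i$. It need not be symmetric. We write $\cO_j=\{i:j\in\cN_i\}$ for the units that $j$ may affect, and $e(G)=\sum_i|\cN_i|$. Limits refer to a sequence of networks and outcomes with $n\to\infty$.

\begin{assumption}[Bernoulli design]\label{a:design}
The $W_i$ are independent with $\P(W_i=1)=\pi$, for a fixed $\pi\in(0,1)$.
\end{assumption}

\begin{assumption}[Network interference]\label{a:net}
$Y_i(w)$ depends only on $(w_j)_{j\in\cN_i}$, and $|Y_i(w)|\le1$.
\end{assumption}

Let $N_1,N_0$ be the sizes of the two arms and $S_1^2,S_0^2$ their sample variances. The Horvitz-Thompson estimator, the difference in means and Neyman's variance estimator are
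\[
\tilde\tau=\frac1n\sum_i\Big(\frac{W_i}{\pi}-\frac{1-W_i}{1-\pi}\Big)Y_i,\qquad
\hat\tau=\sum_i\Big(\frac{W_i}{N_1}-\frac{1-W_i}{N_0}\Big)Y_i,\qquad
\hat V=\frac{S_1^2}{N_1}+\frac{S_0^2}{N_0}.
\]
The last two are defined arbitrarily if an arm has fewer than two units. Put $\beta=\sqrt{\pi(1-\pi)}$ and
\[\xi_i=\frac{W_i-\pi}{\beta},\qquad
U_i=\beta\Big(\frac{Y_i^{(1)}}{\pi}+\frac{Y_i^{(0)}}{1-\pi}\Big).\]
Then
\begin{equation}\label{eq:error}
\tilde\tau-T=\frac1n\sum_i\xi_iU_i .
\end{equation}
Under SUTVA the $U_i$ are constants and the variance is $n^{-2}\sum_iU_i^2$. Our benchmark is the mean of this formula over the realized table, $\Vs=n^{-2}\sum_i\E U_i^2$.

\begin{definition}
A set $K$ is a \emph{clique} if $K\subset\cN_i$ for every $i\in K$. The largest size of a clique is $\omega$. For $B\subset[n]$, positive weights $(y_i)_{i\in B}$ are \emph{feasible} if $\sum_{i\in K}y_i\le1$ for every clique $K\subset B$. We set
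\[\kappa(B)=\min_{y\text{ feasible}}\ \sum_{i\in B}\frac1{y_i},\qquad \kappa=\kappa([n]).\]
\end{definition}

The ratio $\kappa/n$ is an average clique size. For disjoint households, $\kappa$ is the sum of the squared household sizes. Constant weights, the Cauchy--Schwarz inequality, and convex combinations of weights give
\begin{equation}\label{eq:kappa}
|B|\le\kappa(B)\le\omega|B|,\qquad \kappa\ge\omega^2,\qquad
\sqrt{\kappa(B\cup B')}\le\sqrt{\kappa(B)}+\sqrt{\kappa(B')}.
\end{equation}

\section{A clique bound for the variance}\label{sec:var}

Call a family $(u_i)$ \emph{admissible} if each $u_i$ is a function of $(W_j)_{j\in\cN_i\setminus\{i\}}$. The family $(U_i)$ is admissible. The products $\xi_S=\prod_{j\in S}\xi_j$ are an orthonormal basis for functions of $W$, and we write $\widehat g(S)=\E[g\xi_S]$. The following observation underlies the whole paper, so we prove it here.

\begin{lemma}\label{lem:clique}
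Under Assumption~\ref{a:design}, if $(u_i)$ is admissible and $y$ is feasible for $B$, then
\[\E\Big(\sum_{i\in B}\xi_iu_i\Big)^2\le\sum_{i\in B}\frac{\E u_i^2}{y_i}.\]
\end{lemma}

\begin{proof}
Let $f_i=\xi_iu_i$. Then $\widehat f_i(S)=0$ unless $i\in S\subset\cN_i$. Let $K(S)$ be the set of $i\in B$ with this property. If $i,j\in K(S)$ then $j\in S\subset\cN_i$, so $K(S)$ is a clique. By Cauchy--Schwarz,
\[\Big(\sum_{i\in K(S)}\widehat f_i(S)\Big)^2\le\sum_{i\in K(S)}\widehat f_i(S)^2/y_i.\]
Sum over $S$ and use $\E f_i^2=\E u_i^2$.
\end{proof}

\begin{theorem}\label{thm:var}
Under Assumptions~\ref{a:design} and~\ref{a:net},
\[\E(\tilde\tau-T)^2\le\omega\,\Vs,\qquad \hat\tau-T=O_p\big(\sqrt{\omega/n}\big).\]
For every $G$ and $\pi$, the inequality is an equality for some outcomes with $\Vs>0$. If $\omega=1$, it is an equality for all outcomes.
\end{theorem}

The inequality is invariant under rescaling, so it does not need the bound on the outcomes. It also gives a valid substitute for the decomposition discussed in the introduction:
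\begin{equation}\label{eq:decomp}
\sqrt{\var(\tilde\tau)}\le\sqrt{\omega\Vs}+\sqrt{\var(T)}.
\end{equation}

An experimenter who knows $G$ might hope to do much better with a tailored design or estimator. The next result rules this out on every network.

\begin{theorem}\label{thm:minimax}
For every network $G$,
\[\frac{\kappa}{3n^2}\le\inf\sup\E(\hat\theta-T)^2\le\frac{4\kappa}{n^2}.\]
The infimum is over all laws of $W$ and all estimators $\hat\theta(W,Y)$, both of which may depend on $G$. The supremum is over outcomes satisfying Assumption~\ref{a:net}. The upper bound holds for $\tilde\tau$ with fair coins.
\end{theorem}

Since $\omega^2\le\kappa\le\omega n$, the realized effect can be estimated with uniformly vanishing risk if and only if $\omega=o(n)$.

\section{A tail bound for locally colorable networks}\label{sec:tail}

Theorem~\ref{thm:var} yields finite-sample intervals through Chebyshev's inequality, with length proportional to $\alpha^{-1/2}$ at level $1-\alpha$. Section~\ref{sec:ex} shows that this dependence cannot be improved in general. A local condition brings it down to $\log(1/\alpha)$.

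Call $I\subset[n]$ \emph{independent} if $\cN_i\cap I=\{i\}$ for each $i\in I$. Let $\chi$ be the least integer such that every $\cO_j$ is a union of $\chi$ independent sets. Always $\omega\le\chi$. A symmetric triangle-free network has $\chi\le2$, although its degrees and its chromatic number can be arbitrarily large. We will use the following form of H\"older's inequality.

\begin{lemma}[\citealp{finner}]\label{lem:finner}
Let $X_1,\dots,X_m$ be nonnegative functions of independent variables, each variable entering at most $h$ of them, where $h\ge1$. Then $\E\prod_iX_i^{1/h}\le\prod_i(\E X_i)^{1/h}$.
\end{lemma}

\begin{theorem}\label{thm:tail}
Under Assumptions~\ref{a:design} and~\ref{a:net} there is a constant $C$, depending only on $\pi$, such that for all $t>0$,
\[\P\Big(|\tilde\tau-T|>Ct\sqrt{\chi/n}\Big)\le5e^{-t}.\]
\end{theorem}

The proof reveals the treatments one at a time. Revealing $W_j$ changes only the terms of \eqref{eq:error} indexed by $\cO_j$. On each independent subset of $\cO_j$ these changes carry independent signs $\xi_i$, which remove the dependence on $|\cO_j|$.

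\section{A central limit theorem for networks with hubs}\label{sec:clt}

For a normal approximation we add three conditions.

\begin{assumption}[Vanishing density]\label{a:sparse}
$e(G)=o(n^2)$.
\end{assumption}

\begin{assumption}[Essential clique number at most $k$]\label{a:k}
For a fixed integer $k$ there are sets $B$ with $\kappa(B)=o(n)$ such that no clique disjoint from $B$ has more than $k$ members.
\end{assumption}

\begin{assumption}[Noise stability]\label{a:stable}
Let $W^\epsilon$ be obtained from $W$ by redrawing each coordinate independently with probability $\epsilon$. Then
\[\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1n\sum_i\E\big(Y_i(W)-Y_i(W^\epsilon)\big)^2=0.\]
\end{assumption}

Assumption~\ref{a:sparse} permits treatments that affect the entire population, so the dependency graph may be complete. Assumption~\ref{a:k} holds whenever $\omega\le k$. Assumption~\ref{a:stable} is an averaged form of the stability of \citet{bks}. It allows discontinuous responses, such as majority rules, in neighborhoods of any size. The $i$th summand is at most $4\epsilon|\cN_i|$, so the assumption holds for \emph{all} bounded outcomes when $e(G)=O(n)$.

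We combine the fourth moment theorem of \citet{np}, its multivariate form due to \citet{pt}, and the invariance principle of \citet[Theorem~2.1]{moo}. The first two give the following statement for Gaussian variables, and the third transfers it to the $\xi_i$.

\begin{lemma}\label{lem:chaos}
Fix $q$ and let $P_n=\sum_{r=1}^q\sum_{i_1,\dots,i_r}a_{n,r}(i_1,\dots,i_r)\xi_{i_1}\cdots\xi_{i_r}$, where each $a_{n,r}$ is symmetric and vanishes when two indices coincide. Suppose that $\E P_n^2\to v<\infty$ and $\max_j\sum_{S\ni j}\widehat P_n(S)^2\to0$. Suppose also that $\|MM^\top\|_{\mathrm{HS}}\to0$ whenever $1\le s<r\le q$ and $M$ is $a_{n,r}$ written as an $n^s\times n^{r-s}$ matrix. Then $P_n\Rightarrow N(0,v)$.
\end{lemma}

Let $d_{BL}$ denote the bounded Lipschitz distance between laws.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{a:design}--\ref{a:stable} there are nonrandom sets $H$ of $o(n)$ units, and functions $v_n\ge0$ of $W_H$, such that
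\[d_{BL}\Big(\mathrm{Law}\big(\sqrt n(\hat\tau-T)\mid W_H\big),\,N(0,v_n)\Big)\to0\quad\text{in probability},\]
and $v_n\le k\,n\hat V+o_p(1)$.
\end{theorem}

The set $H$ contains the hubs. Their treatments can change the variance, so the unconditional law need not be close to normal. This does not harm inference, because $\hat V$ responds to the same treatments.

\section{Variance estimation}\label{sec:cover}

Theorem~\ref{thm:clt} suggests the variance estimator $k\hat V$, which uses the network only through the integer $k$. Write
\[C_k(\alpha)=\Big[\hat\tau-z_{\alpha/2}\sqrt{k\hat V},\ \hat\tau+z_{\alpha/2}\sqrt{k\hat V}\Big],\]
where $z_{\alpha/2}$ is the upper normal quantile. The usual interval is $C_1$. Call a sequence of outcomes \emph{regular} if it satisfies Assumptions~\ref{a:net} and~\ref{a:stable} and $1/(n\hat V)=O_p(1)$. Call $C_k$ \emph{valid} on a sequence of networks if $\liminf\P(T\in C_k(\alpha))\ge1-\alpha$ for all regular outcomes and all $\alpha\in(0,1)$.

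\begin{theorem}\label{thm:cover}
Let Assumption~\ref{a:design} hold.
\begin{enumerate}[(a)]
\item Under Assumptions~\ref{a:sparse} and~\ref{a:k}, $C_k$ is valid.
\item If $G$ contains at least $cn$ disjoint cliques of size $k$, for fixed $k$ and $c>0$, then $(\hat\tau-T)/\hat V^{1/2}\Rightarrow N(0,k)$ for some regular outcomes.
\item Let $\pi=1/2$. On an arbitrary sequence of networks, $C_1$ is valid if and only if
\[e(G)=o(n^2)\qquad\text{and}\qquad\kappa=n+o(n).\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) match. Suppose that $\omega$ is bounded and $e(G)=o(n^2)$. Take the largest $k$ for which the hypothesis of (b) holds along a subsequence. The union $B$ of a maximal family of disjoint $(k+1)$-cliques then has size $o(n)$, so Assumption~\ref{a:k} holds. Along that subsequence, the worst limiting coverage of the usual interval is exactly
\[2\Phi\big(z_{\alpha/2}/\sqrt k\big)-1.\]
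At the nominal $95\%$ level this is about $83\%$ for $k=2$ and $74\%$ for $k=3$.

Part (c) identifies two distinct causes of failure. Mutual interference changes the variance. Density is harmful even when $\omega=1$ and the variance is exactly right, because one group's outcomes can then respond to the estimation error in another group. The effect resembles optional stopping.

\section{Examples}\label{sec:ex}

In this section $\pi=1/2$, so that $\xi_i=\pm1$.

\subsection{A single hub}
Let $Y_1=0$ and $Y_i=\xi_i\xi_1$ for $i>1$. Then $T=2\xi_1(n-1)/n$ and $\tau=0$. Given $\xi_1$, the data are those of an experiment without interference whose effect is $T$. Hence no estimator of $\tau$ is consistent for all outcomes on this network. Yet $\omega=1$ and $e(G)<2n$, so $T$ is estimated at the rate $n^{-1/2}$ for all bounded outcomes, and $C_1$ is valid.

\subsection{Limits to the tail bound}
Give each unit two vectors $a_i,b_i\in\mathbb F_2^d$ with $\langle a_i,b_i\rangle=1$. Let $\cN_i=\{j:\langle a_i,b_j\rangle=1\}$ and $Y_i=\xi_{\cN_i\setminus\{i\}}$. Then $T=0$ and $\xi_iY_i=(-1)^{\langle a_i,b\rangle}$, where $b=\sum_{j:W_j=0}b_j$. Since $b$ is uniform on a subspace,
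\begin{equation}\label{eq:parity}
\P(\tilde\tau-T=2)\ge2^{-d}.
\end{equation}

First take one unit for each of the $n=(2^d-1)2^{d-1}$ possible pairs. If the vectors $b_j$ of a clique span a space of dimension $r$, they take at most $2^{r-1}$ values, and its vectors $a_i$ take at most $2^{d-r}$. The units with a common $a_i$ form a clique, so $\omega=2^{d-1}$. By \eqref{eq:parity}, with probability at least $\alpha=2^{-d}$ the error is $\sqrt{1/\alpha-1}$ times the root mean square bound $\sqrt{4\omega/n}$. Thus Chebyshev's inequality is essentially sharp, and Theorem~\ref{thm:tail} is false with $\omega$ in place of $\chi$.

Second, for some $\delta>0$ and infinitely many $d$, there are $n\ge d^{1+\delta}$ vectors in $\mathbb F_2^d$, none orthogonal to itself, of which every three include an orthogonal pair \citep{gh}; see also \citet[Section~1]{ch}. Using them as $a_i=b_i$ gives a symmetric triangle-free network on which \eqref{eq:parity} holds with $d=o(n)$. So $t$ cannot be replaced by $\sqrt t$ in the threshold of Theorem~\ref{thm:tail}, even when $\chi=2$.

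\section{Discussion}\label{sec:disc}

For the realized effect, the cost of interference is set by groups of units that all affect one another. A unit may have very many neighbors at no further cost in variance. The realized effect describes the experiment that was run, and the hub example shows that it can be far from $\tau$. Conclusions about $\tau$ need a separate bound on $\var(T)$. If $\var(T)=O(1/n)$, as \citet{chin} assumes, then \eqref{eq:decomp} gives $\sqrt n$-consistency for $\tau$ whenever $\omega$ is bounded.

We leave two questions open. We do not know whether noise stability can be dropped from Theorem~\ref{thm:clt} when the average degree diverges. We also do not know whether bounded $\omega$ alone bounds every moment of $\sqrt n(\tilde\tau-T)$, with constants depending on $\omega$. Theorem~\ref{thm:tail} proves this for symmetric networks with $\omega\le2$.

\appendix

\section{Proof of Theorem~\ref{thm:var}}

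Throughout the appendix, $C$ denotes a constant that depends only on $\pi$ and may differ between occurrences. Bars denote averages over all $n$ units. Let $s_1^2,s_0^2,s_U^2,s_\Delta^2$ be the variances over units, with divisor $n$, of $Y_i^{(1)}$, $Y_i^{(0)}$, $U_i$ and $Y_i^{(1)}-Y_i^{(0)}$.

\begin{lemma}\label{lem:lin}
Under Assumptions~\ref{a:design} and~\ref{a:net},
\[\sqrt n(\hat\tau-T)=\frac1{\sqrt n}\sum_i\xi_i(U_i-\bar U)+O_p(\sqrt\kappa/n),\qquad
n\hat V=s_U^2+s_\Delta^2+O_p(\sqrt\kappa/n).\]
\end{lemma}

\begin{proof}
For the treated arm,
\[\frac1{N_1}\sum_iW_iY_i-\bar Y^{(1)}=\frac{\beta}{N_1}\sum_i\xi_i\big(Y_i^{(1)}-\bar Y^{(1)}\big).\]
The sum on the right is $O_p(\sqrt\kappa)$, by Lemma~\ref{lem:clique} and $\kappa\ge n$. Also $1/N_1=1/(n\pi)+O_p(n^{-3/2})$. The control arm satisfies the same identity with the factor $-\beta/N_0$, and subtraction gives the first claim. Applying these identities to the squared outcomes as well gives $S_w^2=s_w^2+O_p(\sqrt\kappa/n)$ for $w=0,1$. The second claim follows from the algebraic identity $s_1^2/\pi+s_0^2/(1-\pi)=s_U^2+s_\Delta^2$.
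\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
The inequality is Lemma~\ref{lem:clique} with $y_i=1/\omega$, applied to \eqref{eq:error}. The rate for $\hat\tau$ then follows from Lemma~\ref{lem:lin}. If $\omega=1$, every $K(S)$ has at most one member, so the terms of \eqref{eq:error} are orthogonal.

For sharpness, take a clique $K$ of size $\omega$ and a small $c>0$. Put $Y_i=c\beta\,\xi_{K\setminus\{i\}}$ for $i\in K$, and $Y_i=0$ otherwise. Then $U_i=Y_i/\beta$, so $\sum_i\xi_iU_i=c\,\omega\,\xi_K$ and $\sum_i\E U_i^2=c^2\omega$.
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

\begin{lemma}\label{lem:signs}
Let $\pi=1/2$. Every network has an admissible family with values in $\{-1,1\}$ such that $F=\sum_i\xi_iu_i$ satisfies $\E|F|\ge\frac35\sqrt\kappa$.
\end{lemma}

\begin{proof}
Let $y$ attain $\kappa$. The constraints are linear, so there are Lagrange multipliers $\mu_K\ge0$, indexed by cliques, with $y_i^{-2}=\sum_{K\ni i}\mu_K$, and with $\mu_K=0$ unless $\sum_{i\in K}y_i=1$. Multiplying by $y_i$ and summing gives $\kappa=\sum_K\mu_K$. The vectors $a_i=(y_i\sqrt{\mu_K}\,1\{i\in K\})_K$ have nonnegative entries and norm one. Their sum is $a=(\sqrt{\mu_K})_K$, of norm $\sqrt\kappa$.

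Let $\gamma_K$ be standard normal variables, independent of each other and of $W$. Put $\Gamma=(\gamma_K\xi_K)_K$ and $f_i=\sgn\langle a_i,\Gamma\rangle$. For almost every $\gamma$, the function $f_i$ takes values in $\{-1,1\}$, depends only on treatments in $\cN_i$, and changes sign when $W_i$ is flipped. So $u_i=\xi_if_i$ is admissible, and $F=\sum_if_i$.

Given $W$, the vector $\Gamma$ is standard normal. Two centered jointly normal variables with correlation $r\ge0$ have signs with correlation $\arcsin(r)/\arcsin(1)\ge\frac35r$. Averaging over $\gamma$ and $W$, we obtain
\[\E|F|\ge\sum_i\E\big[f_i\sgn\langle a,\Gamma\rangle\big]\ge\frac35\sum_i\frac{\langle a_i,a\rangle}{\sqrt\kappa}=\frac35\sqrt\kappa.\]
Some fixed $\gamma$ does at least as well as the average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
With fair coins $|U_i|\le2$, so Lemma~\ref{lem:clique} gives the upper bound.

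For the lower bound, fix any design and estimator, and write $x=2W-1$. View $f_i=\xi_iu_i$ and $F$ from Lemma~\ref{lem:signs} as functions on $\{-1,1\}^n$. For $r\in\{-1,1\}^n$, let $rx$ denote the coordinatewise product and consider the two tables
\[Y_i(x)=x_if_i(rx),\qquad Y_i'(x)=x_if_i(r).\]
Both satisfy Assumption~\ref{a:net}. In the first, $Y_i$ does not depend on $x_i$, so $T=0$. In the second, $T=2F(r)/n$. Draw $r$ uniformly and independently of $x$. Then $(x,rx)$ and $(x,r)$ have the same law, so the observed data have the same law under both tables. The two average risks therefore add up to
\[\E\big[\hat\theta^2+(\hat\theta-2F(r)/n)^2\big]\ge\frac{2\,\E F(r)^2}{n^2}\ge\frac{18\kappa}{25n^2},\]
where $\hat\theta$ is evaluated under the second table. One of them exceeds $\kappa/(3n^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}

By \eqref{eq:error} and rescaling, it suffices to bound $\sum_i\xi_iu_i$ for an admissible family with $|u_i|\le1$. The claim is trivial for $t<1$ and for $t>n$, so let $1\le t\le n$ and $h=n/t$.

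If $I$ is independent and $(g_i)$ is any admissible family, then the $g_i$ with $i\in I$ are functions of $W_{I^c}$. Khintchine's inequality for bounded centered variables gives
\begin{equation}\label{eq:khin}
\E\Big[\Big|\sum_{i\in I}\xi_ig_i\Big|^{2t}\,\Big|\,W_{I^c}\Big]\le\Big(Ct\sum_{i\in I}g_i^2\Big)^t.
\end{equation}

\emph{Step 1: large neighborhoods.} While some $\cO_j$ contains more than $h$ remaining units, remove those units. There are at most $t$ rounds, so the removed units split into at most $t\chi$ independent sets $I$. By \eqref{eq:khin}, their total contribution has $L^{2t}$ norm at most $\sum_I\sqrt{Ct|I|}\le Ct\sqrt{\chi n}$. It exceeds $e$ times this bound with probability at most $e^{-t}$. Let $R$ be the set of remaining units and $F=\sum_{i\in R}\xi_iu_i$. Now $|R\cap\cO_j|\le h$ for all $j$.

\emph{Step 2: the martingale.} Let $m_{ij}=\E[u_i\mid W_1,\dots,W_j]$ for $j\ge i$, and $m_{ij}=0$ for $j<i$. Put $u_{ij}=m_{ij}-m_{i,j-1}$. For each $j$, the family $(u_{ij})_i$ is admissible and vanishes outside $\cO_j$. The Doob martingale of $F$ has increments
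\[D_j=\sum_{i\in R\cap\cO_j}\xi_iu_{ij}.\]
Let $A_i=\sum_ju_{ij}^2$ and $A=\sum_{i\in R}A_i$. Orthogonality of martingale increments gives $\E A_i=\E u_i^2\le1$ and
\[\E\Big[\sum_{l\ge j}u_{il}^2\,\Big|\,W_1,\dots,W_j\Big]\le5.\]
For an integer $r\ge1$ we have $A_i^r\le r!\sum_{j_1\le\dots\le j_r}u_{ij_1}^2\cdots u_{ij_r}^2$. Conditioning successively yields $\E A_i^r\le r!\,5^r$, and hence $\E e^{A_i/10}\le2$. Each treatment enters at most $h$ of the $A_i$ with $i\in R$. Lemma~\ref{lem:finner} gives $\E e^{A/(10h)}\le2^t$, so
\begin{equation}\label{eq:A}
\P(A>20n)\le2^te^{-2t}\le e^{-t}.
\end{equation}

\emph{Step 3: the quadratic variation.} Partition $R\cap\cO_j$ into independent sets $I_{j1},\dots,I_{j\chi}$, and define
\[a_{jc}=\sum_{i\in I_{jc}}u_{ij}^2,\qquad
\rho_{jc}=\frac1{a_{jc}}\Big(\sum_{i\in I_{jc}}\xi_iu_{ij}\Big)^2,\]
with $0/0=0$. Then $\sum_{j,c}a_{jc}=A$. Since $a_{jc}$ does not depend on the treatments in $I_{jc}$, inequality \eqref{eq:khin} gives
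\[\E\sum_{j,c}a_{jc}\rho_{jc}^t\le(Ct)^t\,\E A\le(Ct)^tn.\]
So $\sum a_{jc}\rho_{jc}^t\le(eCt)^tn$ outside an event of probability $e^{-t}$. Outside this event and the one in \eqref{eq:A}, the Cauchy--Schwarz and H\"older inequalities give
\[\sum_jD_j^2\le\chi\sum_{j,c}a_{jc}\rho_{jc}
\le\chi A^{1-1/t}\Big(\sum_{j,c}a_{jc}\rho_{jc}^t\Big)^{1/t}\le C\chi tn.\]

\emph{Step 4: conclusion.} Because $W_j$ is binary, $D_j=\xi_jb_j$ with $b_j$ a function of $W_1,\dots,W_{j-1}$, and $b_j^2\le CD_j^2$. Hoeffding's lemma then gives $\E\exp(\lambda F-C\lambda^2\sum_jD_j^2)\le1$ for all real $\lambda$. Taking $\lambda=\pm\sqrt{t/v}$ shows that
\[\P\Big(|F|>C\sqrt{tv},\ \sum_jD_j^2\le v\Big)\le2e^{-t}.\]
Use this with $v=C\chi tn$. The exceptional probabilities add up to at most $5e^{-t}$. \qed

\section{Proof of Theorem~\ref{thm:clt}}

\subsection{Polynomials of bounded degree}

\begin{lemma}\label{lem:low}
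Fix $q$ and $L$. Let $F=\sum_i\xi_iu_i$ for an admissible family on at most $n$ units, with $\E u_i^2\le L$ and $\widehat u_i(S)=0$ for $|S|>q$. If $|\cO_j|\le h$ for all $j$, then
\[d_{BL}\big(\mathrm{Law}(F/\sqrt n),\,N(0,\E F^2/n)\big)\le\varepsilon(h/n),\]
where the function $\varepsilon$ depends only on $q,L,\pi$ and tends to zero at zero.
\end{lemma}

\begin{proof}
At most $q+1$ units contribute to each $\widehat F(S)$. Therefore
\[\E F^2\le(q+1)Ln,\qquad\sum_{S\ni j}\widehat F(S)^2\le(q+1)Lh.\]
By a subsequence argument, it suffices to prove $F/\sqrt n\Rightarrow N(0,v)$ along any sequence with $h/n\to0$ and $\E F^2/n\to v$. Only the matrix condition of Lemma~\ref{lem:chaos} remains to be checked.

The kernel of $F$ in degree $r$ is the symmetrization of
\[b(i,j_1,\dots,j_{r-1})=\widehat u_i(\{j_1,\dots,j_{r-1}\})/(r-1)!,\]
which we set to zero when indices repeat. Split the $r$ positions into two nonempty groups, and let the group containing $i$ index the rows of a matrix $M_0$. A row with first index $i$ is supported on column tuples $J$ whose entries all lie in $\cN_i$. Each $J$ has this property for at most $h$ units $i$. For any vector $z$, Cauchy--Schwarz in each row gives
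\[|M_0z|^2\le\sum_iL\sum_{J\subset\cN_i}z_J^2\le Lh|z|^2.\]
A matrix $M$ formed from the symmetrized kernel is an average of such matrices and their transposes. So $\|M\|_{\mathrm{op}}\le\sqrt{Lh}$ and $\|M\|_{\mathrm{HS}}\le\sqrt{Ln}$. It follows that $\|MM^\top\|_{\mathrm{HS}}/n\le L\sqrt{h/n}\to0$.
\end{proof}

\subsection{Proof of the theorem}

Let $h=\sqrt{e(G)}=o(n)$ and $H=B\cup\{j:|\cO_j|>h\}$. The second set has at most $h$ members. By Assumption~\ref{a:k} and \eqref{eq:kappa},
\[|H|\le\kappa(H)\le2\kappa(B)+2kh=o(n),\qquad\kappa=O(n).\]
Write $\E_H$ for expectation given $W_H$.

Suppose that $g_i$ depends only on treatments in $\cN_i\cup H$. Each nonempty $S\subset H^c$ lies in at most $h$ of the sets $\cN_i$. Expanding conditionally on $W_H$ therefore gives
\begin{equation}\label{eq:read}
\var\Big(\sum_ig_i\,\Big|\,W_H\Big)\le h\sum_i\E_Hg_i^2.
\end{equation}
Put $m=\E_H\bar U$ and $u_i=U_i-m$. Applying \eqref{eq:read} to $U_i$ and to $u_i^2$ yields
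\[\bar U=m+o_p(1),\qquad\frac1n\sum_i\E_Hu_i^2=s_U^2+o_p(1).\]
By Lemma~\ref{lem:clique}, both $\sum_{i\in H}\xi_iU_i$ and $\sum_{i\in H}\xi_i$ are $o_p(\sqrt n)$. Lemma~\ref{lem:lin} now shows that
\[\sqrt n(\hat\tau-T)=F/\sqrt n+o_p(1),\qquad F=\sum_{i\notin H}\xi_iu_i.\]
Given $W_H$, the family $(u_i)_{i\notin H}$ is bounded and admissible for the network induced on $H^c$, whose cliques have size at most $k$. Define $v_n=\E_HF^2/n$. Lemmas~\ref{lem:clique} and~\ref{lem:lin} give $v_n\le ks_U^2+o_p(1)\le kn\hat V+o_p(1)$.

Let $F_q$ be obtained from $F$ by truncating each $u_i$ at degree $q$ in the variables outside $H$. Truncation does not increase $\E_Hu_i^2$, so Lemma~\ref{lem:low} applies to $F_q$ uniformly in $W_H$. Lemma~\ref{lem:clique} gives
\[\E(F-F_q)^2\le k\sum_i\sum_{|S|>q}\widehat U_i(S)^2.\]
For $i\notin S$, the coefficient $\widehat U_i(S)$ is a linear combination of $\widehat Y_i(S)$ and $\widehat Y_i(S\cup\{i\})$ with weights depending only on $\pi$. Moreover,
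\[\E\big(Y_i(W)-Y_i(W^{1/q})\big)^2=2\sum_S\big(1-(1-1/q)^{|S|}\big)\widehat Y_i(S)^2\ge\sum_{|S|>q}\widehat Y_i(S)^2.\]
By Assumption~\ref{a:stable}, $\limsup_n\E(F-F_q)^2/n\to0$ as $q\to\infty$. Replacing $F$ by $F_q$ moves both the conditional law and the matching normal law by at most $(\E_H(F-F_q)^2/n)^{1/2}$. Hence
\[\E\,d_{BL}\big(\mathrm{Law}(F/\sqrt n\mid W_H),N(0,v_n)\big)\le\varepsilon(h/n)+2\big(\E(F-F_q)^2/n\big)^{1/2}.\]
Let $n\to\infty$ and then $q\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:cover}}

Write $\Lambda_n=(\hat\tau-T)/\hat V^{1/2}$. In all the constructions below, $Y_i$ does not depend on $W_i$, $\bar Y\to0$ in probability, and $n^{-1}\sum_iY_i^2$ is bounded away from zero in probability. The outcomes also satisfy Assumption~\ref{a:net} for a subnetwork with $\kappa=o(n^2)$. Lemma~\ref{lem:lin}, applied to that subnetwork, then gives $1/(n\hat V)=O_p(1)$ and
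\begin{equation}\label{eq:student}
\Lambda_n=(1+o_p(1))\frac{\sum_i\xi_iY_i}{(\sum_iY_i^2)^{1/2}}+o_p(1).
\end{equation}
When outcomes are constructed along a subsequence, take $Y_i=(-1)^i$ for the other $n$. Fixed signs are called \emph{balanced} if their sum is $-1$, $0$ or $1$.

\subsection{Parts (a) and (b)}

For (a), fix $\delta\in(0,1)$ and choose $\eta>0$ with $\P(kn\hat V<\eta)\le\delta$ for large $n$. By Theorem~\ref{thm:clt},
\[kn\hat V\ge(1-\delta)\max(v_n,\eta)\]
with probability at least $1-\delta-o(1)$. The right side is a function of $W_H$ and is bounded away from zero. The conditional normal approximation thus gives
\[\limsup\P(T\notin C_k(\alpha))\le\delta+2\Phi\big(-z_{\alpha/2}\sqrt{1-\delta}\big).\]
Let $\delta\to0$.

For (b) with $k=1$, take $Y_i=(-1)^i$. For $k\ge2$, let there be $m\ge cn$ disjoint $k$-cliques $K$. Put $Y_i=c_0\xi_{K\setminus\{i\}}$ for $i\in K$, with a small fixed $c_0>0$, and $Y_i=0$ elsewhere. These outcomes are noise stable, since each depends on fewer than $k$ treatments. We have $\sum_i\xi_iY_i=c_0k\sum_K\xi_K$, a sum of independent and identically distributed terms. The law of large numbers gives $\bar Y\to0$ and $\sum_iY_i^2=c_0^2km(1+o_p(1))$. By \eqref{eq:student}, $\Lambda_n\Rightarrow N(0,k)$.

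\subsection{Part (c)}

\emph{Sufficiency.} Let $y$ attain $\kappa$ and put $B=\{i:y_i\le1/2\}$. On $B$ we have $1/y_i\le2(1/y_i-1)$, so $\kappa(B)\le2(\kappa-n)=o(n)$. Two units outside $B$ have total weight above one and cannot form a clique. Part (a) applies with $k=1$.

\emph{Necessity of $\kappa=n+o(n)$.} Suppose that $C_1$ is valid. Let $B$ be the union of a maximal family of disjoint $2$-cliques. Part (b), applied along subsequences, forces $|B|=o(n)$. By maximality $\kappa(B^c)\le n$, so by \eqref{eq:kappa} it suffices to show that $\kappa(B)=o(n)$.

Suppose instead that $\kappa(B)\ge cn$ along a subsequence. Take $(u_i)_{i\in B}$ and $F$ from Lemma~\ref{lem:signs} for the network induced on $B$. Since $\E F^2\le\kappa(B)$, the Paley--Zygmund inequality gives
\[\P\big(|F|\ge0.3\sqrt{cn}\big)\ge0.09.\]
Let $Y_i=u_i$ on $B$, and let the other outcomes be balanced fixed signs. These outcomes are noise stable because $|B|=o(n)$, and their network has $\kappa\le|B|^2+n=o(n^2)$. The ratio in \eqref{eq:student} equals $Z_n+F/\sqrt n$, where $Z_n\Rightarrow N(0,1)$ is independent of $F$. For a standard normal $Z$, the probability $\P(|Z+b|\le z_{\alpha/2})$ is strictly decreasing in $|b|$. So the coverage stays below $1-\alpha$ by a fixed amount, a contradiction.

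\emph{Necessity of $e(G)=o(n^2)$.} Suppose that $e(G)/n^2$ is bounded away from zero along a subsequence. A random bipartition shows that there are $c>0$ and sets $A$ with
\[\sum_{i\notin A}d_i\ge cn^2,\qquad d_i=|\cN_i\cap A|.\]
In particular $a=|A|\ge cn$. Fix balanced signs $\epsilon_j$ on $A$ and a number $\eta\in(0,1)$, and put
\[L_i=\frac1{\sqrt a}\sum_{j\in\cN_i\cap A}\epsilon_j\xi_j,\qquad
Y_i=\begin{cases}\epsilon_i,&i\in A,\\ \epsilon_i\sqrt\eta\cos(L_i/2),&i\notin A.\end{cases}\]
Choose the signs $\epsilon_i$ outside $A$ so that $\E(\sum_{i\notin A}Y_i)^2\le n$. This is possible because the bound holds on average over random signs. The outcomes are noise stable, since $\E(L_i(W)-L_i(W^\epsilon))^2\le2\epsilon$, and their network has $\omega=1$.

Let
\[Z_n=\frac1{\sqrt a}\sum_{j\in A}\epsilon_j\xi_j,\qquad M_n=\frac1a\sum_{i\notin A}\cos^2(L_i/2)\le\frac1c.\]
Along a further subsequence, $(Z_n,M_n)\Rightarrow(Z,M)$ with $Z$ standard normal, and this limit does not depend on $\eta$. Given $W_A$, the terms $\xi_iY_i$ with $i\notin A$ are independent, centered and bounded. By \eqref{eq:student},
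\[\Lambda_n\Rightarrow\Lambda=\frac{Z+\sqrt{\eta M}\,Z'}{\sqrt{1+\eta M}},\]
where $Z'$ is standard normal and independent of $(Z,M)$. Consequently
\[\E\Lambda^2=1+\E\frac{Z^2-1}{1+\eta M}=1-\eta\,\E[(Z^2-1)M]+O(\eta^2).\]
To find the sign of the middle term, expand $Z_n^2-1$ over pairs and factor the characteristic function of $L_i$. For large $n$,
\[\E\big[(Z_n^2-1)\cos L_i\big]=-\frac{d_i(d_i-1)}a\sin^2(a^{-1/2})\cos^{d_i-2}(a^{-1/2})\le-\frac{d_i(d_i-1)}{2a^2}.\]
Here we used $d_i\le a$ and $\cos^a(a^{-1/2})\to e^{-1/2}>1/2$. Now $\cos^2(L_i/2)=(1+\cos L_i)/2$ and $\sum_{i\notin A}d_i^2\ge c^2n^3$. Since $\E Z_n^4\le3$, we may pass to the limit and obtain $\E[(Z^2-1)M]\le-c^2/4$. Thus $\E\Lambda^2>1$ for small $\eta$. Validity of $C_1$ would give $\P(|\Lambda|>z)\le2\Phi(-z)$ for all $z>0$, and hence $\E\Lambda^2\le1$. So $C_1$ is not valid. \qed

\end{document}
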